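# Finite-Dimensional Equilibria of Generic Multi-controller Games under Private Measurements and Local Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-horizon nonzero-sum linear-quadratic-Gaussian (LQG) game in which several controllers act on one plant using private, noisy, one-step delayed measurements. A controller *monitors* another if it receives that controller's measurements and inputs over an error-free link. In the *one-way* structure, one unmonitored controller monitors all the others. In the *grouped* structure, the controllers form groups that need share nothing with each other; the head of each group monitors its members and is monitored by one of them. We assume unconstrained inputs, positive definite weights and noise covariances, a system matrix with distinct nonzero eigenvalues and, in the one-way structure, a Kalman filter in steady state. For almost all weights (with cross terms if the actuators are linearly dependent), we determine the closure of the set of stabilizing outcomes of sequentially rational equilibria in finite-dimensional linear strategies. In the grouped structure, it consists of all stabilizing decentralized linear controllers. In the one-way structure, it consists of those in which the unmonitored controller plays its LQG best reply. Consequently, such an equilibrium exists if and only if the plant has no unstable decentralized fixed mode, and giving monitored controllers more information cannot raise anyone's infimal equilibrium cost. The construction needs neither weak coupling nor the solvability of coupled Riccati equations.

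**Index Terms.** Noncooperative game, asymmetric information, private monitoring, decentralized control, all-pass interpolation, value of information.

## I. Introduction

Many cyber-physical systems are operated by several controllers, each with its own objective and its own sensors. A controller that does not see the data of the others must estimate their estimates, which in turn depend on its own. It is therefore unclear whether the game has a steady-state equilibrium that finite-dimensional controllers can implement, and whether more information is a benefit.

### A. Related works

Li, Qi and Ding [1] raised these questions for two controllers, where the second receives the past measurements and inputs of the first. They proposed Riccati formulas, a steady-state limit and a cost comparison with symmetric information. The minimization they assign to the first controller runs over the common-information part of both inputs. We work with unilateral deviations and do not rely on their results.

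The common-information approach [2], [3] gives dynamic programs when beliefs do not depend on strategies. With signaling, linear equilibria are described by coupled forward-backward equations [4], [5], and existence has been proved for particular models [6]. Without shared information, one meets the infinite regress of Townsend [7], and even a two-member team can require infinite-dimensional linear controllers [8]. Recent work represents equilibria by a fixed point in impulse-response functions [9], or truncates the beliefs to obtain approximate equilibria [10]. Even with full information, the coupled Riccati recursion need not converge [11].

A second line of work uses strategies with memory. Linear threats can make a prescribed behavior optimal for a follower [12], but they need not be credible. Credible punishments are developed in [13], [14], with continuous strategies in [15], and under local monitoring with public announcements in [16]. The closest linear-quadratic result we know is due to Hahn [17], who sustains the commitment policy of a single policy-maker by reputation. Equilibria that are optimal whatever the beliefs were studied for repeated games in [18]. Information can be harmful in nonzero-sum games [19], whereas better public monitoring enlarges the equilibrium set of a repeated game [20].

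We borrow the linear threat from [12], the self-enforcing continuation from [13], [14], and independence of beliefs from [18]. To our knowledge, no earlier work gives exact finite-dimensional equilibria for a general plant when groups of controllers share no information.

### B. Contribution

We consider the one-way and grouped structures of Section II. They contain, respectively, the asymmetric and symmetric structures of [1]. Under Assumption 1, and for almost all weights $Q_i$ in (2), we prove the following.

(1) A given stabilizing decentralized linear controller that passes an eigenvalue test is the exact outcome of a sequentially rational equilibrium in finite-dimensional linear strategies. In the one-way structure, the unmonitored controller's part is first replaced by its LQG best reply. Deviations may be nonlinear (Theorem 1).

(2) We determine the closure of the set of stabilizing outcomes of such equilibria. It is nonempty exactly when the plant has no unstable fixed mode (Theorem 2).

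(3) The closure of the corresponding set of costs grows with the information of the monitored controllers. For the two structures of [1], we bound the gain of the less informed controller from below (Theorem 3).

Section II states the game and Section III develops the results. Section IV gives an example and Section V concludes. The longer proofs are in the Appendix.

**Notation.** The variable $\lambda$ is the one-step delay, and rational matrices have real coefficients. A rational matrix without a pole at $0$ acts on sequences as a causal filter. It is *stable* if it has no pole in $|\lambda|\le1$. We write $X^\sim(\lambda)=X(1/\lambda)^\top$. The Laurent coefficients of $X$ on the unit circle are $X_t$, and $[X]_+=\sum_{t\ge1}X_t\lambda^t$. A stable $X$ is *inner* if $X^\sim X=I$. It is *zero-free* if it has full column rank on $|\lambda|\le1$, or equivalently a stable left inverse. Spans of rational matrices are taken over the rational functions. The mean-square norm is $\|\cdot\|_2$. We use two standard facts [21], [22].

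- **(F1)** The column span of a rational matrix has a zero-free basis. Any zero-free matrix with columns in the span can be completed to such a basis.
- **(F2)** If $X=X^\sim$ is finite and positive definite on the unit circle, then $X=N_1^\sim N_1=N_2N_2^\sim$ with $N_1,N_2$ square and zero-free.

## II. Problem Formulation

### A. System Model

Controllers $i\in\mathcal I=\{1,\dots,M\}$ drive the system

$$x_{k+1}=Ax_k+\sum_{i}B_iu^i_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$

where $u^i_k\in\mathbb R^{m_i}$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, and the noise covariances are $Q_w,Q_v$. Controller $i$ measures a subvector $y^i_k=C_ix_k+v^i_k$ of $y_k$.

Put $B=[B_1,\dots,B_M]$, $u=(u^1,\dots,u^M)$ and $z=(x,u)$. Fix a matrix $D$ such that $\begin{bmatrix}B\\ D\end{bmatrix}$ has full column rank, and let $\Pi z=(x,Du)$. The stage cost of controller $i$ is

$$c^i(z)=(\Pi z)^\top Q_i\,\Pi z+\sum_j (u^j)^\top R_{ij}u^j=z^\top W_iz, \tag{2}$$

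with $Q_i\succ0$ and $R_{ij}\succ0$. If $B$ has full column rank, $D$ can be omitted, and (2) is the stage cost of [1]. Otherwise (2) allows cross terms. "Almost all" refers to Lebesgue measure on the $Q_i$, with all other data fixed.

**Assumption 1.** The eigenvalues of $A$ are distinct and nonzero, every $B_i\ne0$, and $Q_w,Q_v\succ0$. In the one-way structure below, $(A,C)$ is also detectable, and the covariance of $x_0$ is the stabilizing solution of the filtering Riccati equation.

### B. Asymmetric Information Structure

Let $\mathcal O_i$ consist of $i$ and the controllers that $i$ monitors. If $j\in\mathcal O_i$, then $y^j$ is a subvector of $y^i$. The information of controller $i$ is

$$\mathcal F^i_k=\sigma\{y^i_m,\ u^j_m:\ m<k,\ j\in\mathcal O_i\}. \tag{3}$$

A *group* has a *head* $h$ and one or more other controllers, its *members*. The head monitors every member. We consider two structures, with no monitoring other than that stated.

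1. **One-way structure.** There is one group, $y^h=y$, and nobody monitors the head.
2. **Grouped structure.** The controllers are partitioned into any number of groups. In each group one member $d$, the *deputy*, monitors the head, so that $y^d=y^h$.

**Example 1.** Consider a power network with two areas. Each area has two operators who exchange their data, and the areas use disjoint sensors. This is a grouped structure. No signal is common to the four operators, and one area sees the actions of the other only through the noisy plant.

### C. The Game-theoretic Formulation

- **Strategies.** Controller $i$ chooses $u^i_k$ as a measurable function of the data in (3). Strategies are *admissible* if all resulting inputs have finite second moments. A strategy is *linear* if it is a strictly causal rational filter of those data, that is, a finite-dimensional time-invariant system started at zero.
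- **Outcomes.** Eliminating the inputs from a linear profile gives $u^i=K_i(\lambda)y^i$ with $K_i$ rational and $K_i(0)=0$. Any such family $K$ is a *plan*, and this one is the *outcome* of the profile. A plan is *stabilizing* if (1), in feedback with a minimal realization of the whole map $y\mapsto u$, has a Schur state matrix.
- **Costs.** A stabilizing plan has finite average costs $J^i=\lim_N N^{-1}\sum_{k<N}\mathbb E\,c^i(z_k)$. Stabilizing plans *converge* if their trajectories converge in the norm $\sup_k\|z_k\|_2$. Their average costs then converge too.

**Definition 1.** A profile $\gamma$ is a *perfect equilibrium* if the following holds for every $i$ and $k_0\ge0$. Let the controllers in $\mathcal O_i$ use arbitrary admissible strategies before $k_0$, while the others follow $\gamma$. Let $z^*$ be the trajectory when all follow $\gamma$ from $k_0$ on. Let $z$ be the trajectory when $i$ alone uses another admissible strategy from $k_0$ on. Then

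$$\limsup_{N\to\infty}\sum_{k=k_0}^N\mathbb E\big[c^i(z_k)-c^i(z^*_k)\big]\ge0. \tag{4}$$

It is a *Nash equilibrium* if this holds for $k_0=0$.

**Problem 1.** Determine the stabilizing outcomes of linear perfect equilibria, and their dependence on the information structure.

**Remark 1.** Condition (4) implies average-cost optimality, and it also rules out transient gains. Definition 1 requires sequential rationality when each controller believes that those it does not monitor have conformed. No observation contradicts this belief, since $Q_v\succ0$.

## III. Main Results

We split the trajectory into a nominal part and the responses to deviations. We then give conditions on these responses that imply equilibrium, and show how to meet them.

### A. Offset Decomposition

Fix a stabilizing plan $K$ and a set $S\subset\mathcal I$. Let the controllers outside $S$ follow $K$, and let $\xi$ be the state of a minimal realization of their joint transfer matrix. Without noise, $s=(x,\xi)$ obeys

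$$s_{k+1}=F_Ss_k+G_Su^S_k,\qquad z_k=Z_Ss_k+E_Su^S_k. \tag{5}$$

Here $G_S$ has the block columns $G_i=\begin{bmatrix}B_i\\0\end{bmatrix}$ for $i\in S$, the matrix $E_S$ inserts $u^S$ into $z$, and $E_S^\top Z_S=0$. The pair $(Z_S,F_S)$ is observable, because $z$ contains $x$ and the output of $\xi$. We call $K$ *regular* if, for every $S$, the eigenvalues of $F_S$ in the open unit disc are simple and nonzero.

Suppose that (5) is stabilizable, or replace it by its controllable part. For a weight $W\succ0$, the control Riccati equation has a stabilizing solution $P$ with gain $L$ [22]. With $F_L=F_S+G_SL$ and $Z_L=Z_S+E_SL$,

$$P=Z_L^\top WZ_L+F_L^\top PF_L,\qquad E_S^\top WZ_L+G_S^\top PF_L=0. \tag{6}$$

Hence

$$U=E_S+\lambda Z_L(I-\lambda F_L)^{-1}G_S\quad\text{satisfies}\quad\sum_{t\ge0}U_t^\top WZ_LF_L^t=0, \tag{7}$$

and $U^\sim WU$ is constant. Moreover, $U$ is zero-free. Indeed, if $U(\lambda)g=0$ with $|\lambda|\le1$, then $s=\lambda(I-\lambda F_L)^{-1}G_Sg$ satisfies $Ls+g=0$, $Z_Ss=0$ and $s=\lambda F_Ss$. Observability gives $s=0$, so $g=0$.

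We now define a target plan $K^\sharp$, *offsets* $a^i$, and a filtration $\mathcal H_k$.

*Grouped structure.* Put $K^\sharp=K$, $a^i=u^i-K_iy^i$, and $(\bar F,\bar Z)=(F_\emptyset,Z_\emptyset)$. Let $\mathcal H_k$ be generated by $x_0$ and the noises before time $k$.

*One-way structure.* The head runs the steady-state Kalman predictor with gain $\Gamma$,

$$\hat x_{k+1}=A\hat x_k+Bu_k+\Gamma\iota_k,\qquad \iota_k=y_k-C\hat x_k,\qquad \hat x_0=0. \tag{8}$$

The errors $x_k-\hat x_k$ and the innovations $\iota_k$ do not depend on the strategies. Let $\mathcal H_k=\sigma\{\iota_m:m<k\}$. System (5) with $S=\{h\}$ is stabilizable, since the stable loop under $K$ provides a decaying trajectory from every $(x,\xi)$. Take $W=W_h$ and $(\bar F,\bar Z)=(F_L,Z_L)$, and now write $s=(\hat x,\xi)$. The head's *LQG reply* is $u^h=Ls$. Together with the members' $K_l$, it defines a stabilizing plan $K^\sharp$. Put $a^h=u^h-Ls$ and $a^l=u^l-K_ly^l$.

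In both cases, $\mathcal H_k$ contains every $\mathcal F^i_k$, and $a^i$ can be computed by $i$ and by whoever monitors $i$. Let $z^\circ,s^\circ$ be the processes generated by $K^\sharp$. By linearity, for arbitrary inputs,

$$z=z^\circ+\sum_iT_ia^i,\qquad T_i=E_i+\lambda\bar Z(I-\lambda\bar F)^{-1}G_i, \tag{9}$$

$$\mathbb E[z^\circ_{k+t}\mid\mathcal H_k]=\bar Z\bar F^ts^\circ_k\quad(t\ge0). \tag{10}$$

**Lemma 1.** Under Assumption 1, there is a countable set $\mathcal K_0$ of regular stabilizing plans such that, for all weights, $\{K^\sharp:K\in\mathcal K_0\}$ is dense in

$$\mathcal T=\{K^\sharp:K\text{ stabilizing}\}.$$

*Proof.* See Appendix A. ∎

### B. Sufficient Conditions for Equilibrium

**Lemma 2.** Let $r$ be zero-free with $r^\sim W_ir=H$ constant. Let $b$ be a process bounded in mean square such that

$$\mathbb E\Big[\sum_{t\ge0}r_t^\top W_ib_{k+t}\,\Big|\,\mathcal H_k\Big]=0\quad(k\ge k_0).$$

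Let $e_k$ be $\mathcal H_k$-measurable, square integrable, and zero for $k<k_0$. Then $z=b+re$ satisfies

$$\limsup_{N\to\infty}\sum_{k=k_0}^N\mathbb E[c^i(z_k)-c^i(b_k)]=\sum_{k\ge k_0}\mathbb E[e_k^\top He_k]\in[0,\infty]. \tag{11}$$

If $e$ is bounded in mean square, the upper limit is a limit.

*Proof.* Let $\Delta_N$ and $\Psi_N$ be the partial sums on the left and right. Note that $H\succ0$. If $e$ is set to zero after time $N$, the cost difference summed over all times is exactly $\Psi_N$: the cross terms vanish by hypothesis, and Parseval's identity gives the quadratic term.

Choose $\rho\in(0,1)$ with $\|r_t\|=O(\rho^t)$, and put $\delta_N=\sum_{k\le N}\rho^{N-k}\|e_k\|_2$. Bounding the terms after time $N$ gives

$$|\Delta_N-\Psi_N|\le \text{const}\cdot(\delta_N+\delta_N^2).$$

If $\Psi_\infty<\infty$, then $\delta_N\to0$ and $\Delta_N\to\Psi_\infty$. If $\Psi_\infty=\infty$ and $e$ is bounded, then $\Delta_N\to\infty$.

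Finally, suppose $\Psi_\infty=\infty$ and $\Delta_N$ is bounded above. Then $\sum_{k\le N}\|(re)_k\|_2^2=O(N)$. A stable left inverse of $r$ gives $\sum_{k\le N}\|e_k\|_2^2=O(N)$, and so $\sum_{k\le N}\delta_k^2=O(N)$. Thus $\delta_N$ is bounded along a subsequence, on which $\Delta_N\to\infty$. This is a contradiction. ∎

We seek stable matrices $r_i$, the *responses* of $z$ to a single deviation of controller $i$, with the following properties.

- **(C1)** $r_i(0)=E_i$. For a member $l$ with head $h$, $r_l=T_lp_l+r_hf_l$. For a head with deputy $d$, $r_h=T_hp_h+T_df_h$. In the one-way structure, $r_h=T_h$ and $p_h=I$. Here $p_i,f_i$ are rational.
- **(C2)** $r_i$ is zero-free.
- **(C3)** $[r_i^\sim W_ir_j]_+=0$ for all $j\in\mathcal O_i$.
- **(C4)** $\sum_{t\ge0}r_{i,t}^\top W_i\bar Z\bar F^t=0$.

Since the columns of $[E_1,\dots,E_M]$ are independent, (C1) forces $p_i(0)=I$ and $f_i(0)=0$. For $j=i$, (C3) says that $H_i=r_i^\sim W_ir_i$ is constant, that is, $r_i$ is all-pass for the cost of controller $i$.

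**Lemma 3.** If (C1)–(C4) hold for all $i$, then $K^\sharp$ is the outcome of a linear perfect equilibrium.

*Proof.* In each group, define $\tilde e^h$ and the *surprises* $e^i$ from the offsets by

$$\begin{aligned}a^h&=p_h\tilde e^h,& \tilde e^h&=e^h+\sum_{l}f_le^l,\\ a^d&=p_de^d+f_h\tilde e^h,& a^l&=p_le^l\quad(l\ne d),\end{aligned} \tag{12}$$

where the sum runs over all members. These equations can be solved causally. An ordinary member obtains $e^l$ from $a^l$. The deputy obtains $\tilde e^h$ and $e^d$ from $a^h$ and $a^d$. The head obtains all of them.

Since $p_i(0)=I$ and $f_i(0)=0$, we have $e^i_k=u^i_k-\gamma^i_k$, where $\gamma^i$ is a strictly causal rational filter of the data of controller $i$. Take $\gamma^i$ as its strategy. By (9), (12) and (C1),

$$z=z^\circ+\sum_ir_ie^i, \tag{13}$$

so the outcome is $K^\sharp$.

In the setting of Definition 1, $z^*$ is $z^\circ$ plus the responses to surprises $e^j_m$ with $j\in\mathcal O_i$ and $m<k_0$. Also, $z-z^*$ is the response to the surprises of $i$ from $k_0$ on. We check that $b=z^*$ meets the hypothesis of Lemma 2. The contribution of $z^\circ$ vanishes by (10) and (C4). The contribution of $e^j_m$ at time $k\ge k_0$ is $(r_i^\sim W_ir_j)_{k-m}\,e^j_m$, which vanishes by (C3). Now (11) gives (4). ∎

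**Remark 2.** Condition (C4) holds for every value of the closed-loop state. A controller would therefore conform even if it were told the measurements of all the others. This is why no estimates of estimates appear.

### C. The Perfect Equilibrium

A *mode* is a pair $(\zeta,\omega)$ with $0<|\zeta|<1$, $\omega=(x,u)\ne0$ and $\zeta x=Ax+Bu$. A *simple family* is a finite set of modes, closed under conjugation, with distinct $\zeta$. It *generates* the linear combinations of the sequences $(\zeta^t\omega)_{t\ge0}$.

We first construct the response of a head.

**Lemma 4.** Let Assumption 1 hold, let $K$ be regular and stabilizing, and let $h$ be a head. For almost all $Q_h$, there are a response $r_h$ and a simple family $\mathcal N_h$, independent of the other $Q_i$, such that:

1. $r_h$ satisfies (C1), (C2) and (C4), and $r_h^\sim W_hr_h$ is constant;
2. $\mathcal N_h$ generates the columns of $(\bar Z\bar F^t)_{t\ge0}$ and of $(r_{h,t+1})_{t\ge0}$;
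3. for every member $l$ of the group,

$$r_h^\sim W_hT_l\ne[r_h^\sim W_hT_l]_+. \tag{14}$$

*Proof.* See Appendix B. ∎

Condition (14) says that the head's best action depends on some present or future offset of the member. The next lemma shows that any such dependence, however weak, suffices to keep the member on the plan.

**Lemma 5.** Let $r_h,\mathcal N_h$ be as in Lemma 4 and let $l$ be a member. For almost all $Q_l$, there is a response $r_l$ satisfying (C1) and (C2) such that $r_l^\sim W_lr_l$ is constant and

$$[r_h^\sim W_hr_l]_+=0,\qquad \omega^\top W_l\,r_l(\zeta)=0\ \text{ for all }(\zeta,\omega)\in\mathcal N_h. \tag{15}$$

*Proof.* See Appendix C. ∎

**Theorem 1.** Consider the one-way or the grouped structure under Assumption 1, and fix a regular stabilizing plan $K$. For almost all $(Q_1,\dots,Q_M)$, there is a linear perfect equilibrium with outcome $K^\sharp$. For this equilibrium, the left side of (4) equals $\sum_{k\ge k_0}\mathbb E[(e^i_k)^\top H_ie^i_k]$, where $H_i\succ0$ and $e^i_k$ is the difference between the chosen and the prescribed input.

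*Proof.* Apply Lemma 4 to each head and then Lemma 5 to each member. For a mode in $\mathcal N_h$,

$$\sum_tr_{l,t}^\top W_l\,\zeta^t\omega=r_l(\zeta)^\top W_l\omega=0.$$

By Lemma 4(2), this gives (C4) for $l$ and $[r_l^\sim W_lr_h]_+=0$. The remaining parts of (C1)–(C4) are stated in the two lemmas.

The set of weights for which responses of bounded degree satisfy (C1)–(C4) is semialgebraic, by the Tarski–Seidenberg theorem. The union over all degree bounds is therefore measurable, and by Fubini's theorem its complement is null. Lemma 3 and (11) complete the proof. ∎

**Remark 3.** By (13), the effect of finitely many deviations decays exponentially, and the noises never create a surprise. However, the filters that compute surprises from observed data may be unstable, as in Section IV. The result therefore depends on the error-free links in (3). It also uses unbounded inputs, and it makes no claim for nongeneric weights such as identical costs.

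### D. The Set of Steady-State Equilibria

A *fixed mode* is a common eigenvalue of the matrices $A+\sum_iB_iX_iC_i$, as the $X_i$ range over all real matrices. Wang and Davison [23] proved that local dynamic output feedback can place all closed-loop poles in a nonempty open set, symmetric about the real axis, if and only if that set contains the fixed modes.

**Theorem 2.** Consider the one-way or the grouped structure under Assumption 1. For almost all $(Q_1,\dots,Q_M)$, the following hold.

1. Every stabilizing outcome of a linear Nash equilibrium belongs to $\mathcal T$.
2. The stabilizing outcomes of linear perfect equilibria are dense in $\mathcal T$.
3. A linear perfect equilibrium with a stabilizing outcome exists if and only if every fixed mode lies in the open unit disc.

In the grouped structure, $\mathcal T$ is the set of all stabilizing plans. In the one-way structure, it is the set of stabilizing plans in which the head plays its LQG reply.

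*Proof.* 1) Only the one-way structure needs an argument. Let $K$ be the outcome. A member sees only its own data, so it acts as $K_l$ whatever the head does. The equilibrium trajectory is thus $z=z^\circ+T_ha^h$. Both $z$ and $z^\circ$ are bounded in mean square and $T_h$ is zero-free, so $a^h$ is bounded in mean square. By (7) and Lemma 2, switching to the LQG reply changes the head's accumulated cost by an amount that tends to $-\sum_k\mathbb E[(a^h_k)^\top H_ha^h_k]$. Hence (4) forces $a^h=0$. Since $Q_v\succ0$, this means $K=K^\sharp$.

2) Apply Theorem 1 to each plan in $\mathcal K_0$, discard the countably many null sets, and use Lemma 1.

3) By 2), it suffices to decide when a stabilizing plan exists. Delaying the measurements by one step does not change the nonzero fixed modes, so [23] gives sufficiency. Conversely, let $\zeta$ be a fixed mode and let $(\hat A,\hat B,\hat C)$ realize a plan. For all but finitely many $\zeta'$,

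$$\det\begin{bmatrix}\zeta I-A&-B\hat C\\-\hat BC&\zeta'I-\hat A\end{bmatrix}=\det(\zeta'I-\hat A)\det\Big(\zeta I-A-\sum_iB_iK_i(1/\zeta')C_i\Big)=0.$$

By continuity, the left side vanishes at $\zeta'=\zeta$. Thus $\zeta$ is a closed-loop eigenvalue under every plan. ∎

**Remark 4.** In the grouped structure, equilibria approach the best total cost that cooperating stabilizing linear controllers can achieve with the same measurements. They also approach poor outcomes. Thus linearity, stationarity and sequential rationality do not select a unique steady state.

### E. Comparison of Equilibrium Costs under Different Information Structures

Let $\mathcal J$ be the closure of the set of vectors $(J^1,\dots,J^M)$ of linear perfect equilibria with stabilizing outcomes. Let $\underline J^i$ be the infimum of the $i$th coordinate on $\mathcal J$.

For $M=2$, let $J^*$ be the average cost of the centralized LQG controller that uses $y$, with one-step delay, and both inputs to minimize $J^1$. Its law is $u=L^*\hat x$. Let $H^*$ be the Hessian in $u$ of its Bellman equation, divided by two. Let $L^*_1$ be the rows of $L^*$ belonging to $u^1$, and let $\bar H$ be the inverse of the $u^1$ block of $(H^*)^{-1}$. Finally, let $\Sigma_\iota=\operatorname{Cov}(\iota_k\mid\iota^1_k)$, where $\iota^1$ is the part of $\iota$ belonging to $y^1$.

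**Theorem 3.** Under Assumption 1, the following hold for almost all $(Q_1,\dots,Q_M)$.

1. Consider two one-way or grouped structures for the same system (1). Suppose that every controller measures at least as much in the second, and that either the second is grouped or both are one-way with the same head. Then $\mathcal J_{\rm first}\subset\mathcal J_{\rm second}$. In particular, no $\underline J^i$ increases.
2. Let $M=2$. Compare the one-way structure with head 2, assumed to have no fixed mode in $|\zeta|\ge1$, with the structure in which both controllers see everything. Then

$$\underline J^1_{\rm sym}=J^*,\qquad \underline J^1_{\rm asym}\ge J^*+\operatorname{Tr}\big(\bar HL_1^*\Gamma\Sigma_\iota\Gamma^\top L_1^{*\top}\big). \tag{16}$$

*Proof.* By Theorem 2, $\mathcal J$ is the closure of the costs of the plans in $\mathcal T$. The hypothesis of 1) gives $\mathcal T_{\rm first}\subset\mathcal T_{\rm second}$.

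For 2), the symmetric structure is grouped, and the centralized controller is one of its plans. For any stabilizing plan, completion of squares shows that $J^1-J^*$ is the time average of

$$\mathbb E\|u_k-L^*\hat x_k\|_{H^*}^2\ \ge\ \mathbb E\|u^1_k-L_1^*\hat x_k\|^2_{\bar H}.$$

This proves $\underline J^1_{\rm sym}=J^*$. In the one-way structure, $u^1_k$ is measurable with respect to $\mathcal H_{k-1}$ and $\iota^1_{k-1}$. Given these, $\hat x_k$ has covariance $\Gamma\Sigma_\iota\Gamma^\top$ by (8). The bound follows. ∎

**Remark 5.** Theorem 3 compares sets of equilibria. A comparison between arbitrary equilibria fails. Under symmetric information the costs of stabilizing plans are unbounded, so by Theorem 2 some symmetric-information equilibrium is worse than any given asymmetric one.

## IV. Numerical Example

This example can be checked exactly. Take the one-way structure with head 2, any sensors satisfying Assumption 1, and

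$$x_{k+1}=x_k+u^1_k+u^2_k+w_k,$$

$$c^1=x^2+15(u^1)^2+14(u^2)^2,\qquad c^2=x^2+2(u^1)^2+2(u^2)^2.$$

The LQG reply to $K_1=0$ is $u^2=-\hat x/2$. Against this law, controller 1 would want to act whenever its estimate of the state is nonzero. Now let both controllers keep one extra variable $\eta$, with $\eta_0=0$, and use

$$u^1_k=\tfrac23\eta_k,\qquad u^2_k=-\tfrac12(\hat x_k+\eta_k),\qquad \eta_{k+1}=\tfrac43\eta_k-u^1_k. \tag{17}$$

The update of $\eta$ uses the input actually applied. Put

$$V^1=6x^2+12x\eta+21\eta^2,\qquad V^2=2x^2+2x\eta+3\eta^2.$$

Without noise, when the other controller conforms, substitution gives

$$c^1_k+V^1_{k+1}-V^1_k=30\,(e^1_k)^2,\qquad c^2_k+V^2_{k+1}-V^2_k=4\,(e^2_k)^2.$$

The absence of terms linear in $e^i_k$ gives (C3) and (C4). The $x$ and $u^1$ components of $r_1$ have numerators $\lambda(1-\tfrac56\lambda)$ and $1-\tfrac43\lambda$, so $r_1$ is zero-free.

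By Lemma 3, (17) is a perfect equilibrium in which controller 1 leaves all the regulation to controller 2. A deviation moves $x$ and $\eta$ by opposite amounts, so it has no immediate effect on the effort of controller 2. The coefficient $4/3$ is an instance of the instability noted in Remark 3.

## V. Conclusion

For generic LQG games with one-way or grouped monitoring, we determined the closure of the stabilizing outcomes of finite-dimensional linear perfect equilibria. Monitoring within groups avoids the infinite regress of beliefs even when the groups share nothing. Existence reduces to the fixed-mode condition, and the closed equilibrium cost set is monotone in the information of the monitored controllers. Noisy links, longer delays and games with several unmonitored controllers are not covered.

## Appendix

### A. Proof of Lemma 1

**Lemma 6.** Let $\chi(\zeta,\theta)\not\equiv0$ be a real polynomial of degree at most one in each coordinate of $\theta$. Let $\phi(\zeta)$ be the greatest common divisor of the polynomials $\chi(\cdot,\theta)$. For almost all $\theta$, the roots of $\chi(\cdot,\theta)/\phi$ are simple and avoid any prescribed finite set.

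*Proof.* Put $\psi=\chi/\phi$. For every complex $\zeta_0$, the polynomial $\psi(\zeta_0,\cdot)$ is nonzero. Every nonconstant factor of $\psi$ therefore involves $\theta$, and the degree bound prevents it from being repeated. So the discriminant of $\psi$ in $\zeta$ is a nonzero polynomial in $\theta$. ∎

Let $K$ be stabilizing. Split $K_i=K_i^u+K_i^s$ into strictly causal parts, where $K_i^s$ is stable and the state matrix of $K_i^u$ has no eigenvalue in the open unit disc. Realize $K_i^s$ with a Schur state matrix whose order is at least that of $K_i^u$, adding decoupled states if needed. Let $\theta$ collect the entries of these realizations, and vary $\theta$ with $K^u$ fixed.

Let $\chi_S(\zeta,\theta)$ be the characteristic polynomial of the plant in feedback with the separately realized controllers outside $S$. The characteristic polynomial of $F_S$ divides it. Each coordinate of $\theta$ enters the state matrix through a term of rank at most one, so Lemma 6 applies.

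For one value of $\theta$, the variable part equals $-K_i^u$ and its remaining states are decoupled with eigenvalue $2$. There the roots of $\chi_S$ in the open unit disc are those of $\det(\zeta I-A)$. Hence the roots of $\phi$ in that disc are simple and nonzero. Applying Lemma 6 with the finite set consisting of $0$ and the roots of $\phi$, we see that almost every $\theta$ gives a regular plan.

Next realize the whole plan by a minimal realization of $K^u$ together with the variable parts. At the original $\theta$ its hidden modes are stable, so the closed loop is Schur. It remains Schur nearby, and the trajectory depends continuously on $\theta$. In the one-way structure, realize the members' joint controller in the same way. The resulting control problem is stabilizable and detectable, so the LQG reply also depends continuously on $\theta$. Thus every element of $\mathcal T$ is a limit of targets of regular plans.

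Finally, consider the minimal realizations of regular stabilizing plans, using only the members' part in the one-way structure. For each order they form a subset of a Euclidean space, which has a countable dense subset. Let $\mathcal K_0$ contain one regular stabilizing plan for each chosen realization. The same continuity completes the proof. ∎

### B. Proof of Lemma 4

Call a complex vector $(x,u)\ne0$ a *plant vector* if $\zeta x=Ax+Bu$ for some complex $\zeta$. Nonzero values, at $\lambda\ne0$, of rational vectors in the span of the $T_i$ are plant vectors. By the choice of $D$, every plant vector $\omega$ has $\Pi\omega\ne0$. Also, $ab^\top+ba^\top\neq0$ for nonzero $a,b$. This gives:

- **(G)** For two plant vectors $\omega,\omega'$, the linear function $Q\mapsto(\Pi\omega)^\top Q\,\Pi\omega'$ on real symmetric matrices is nonzero. Hence $\omega^\top W_i\omega'\ne0$ for almost all $Q_i$.

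**Lemma 7.** Let $K$ be regular and consider the controllable part $(F,G,Z)$ of (5), with $W=W_h$. For almost all $Q_h$, the eigenvalues of $F_L$ are simple and avoid any prescribed finite set.

*Proof.* Put $\Xi=[Z,E_S]$, $M_1=[F-\zeta I,\ G]$, $M_2=[\zeta F-I,\ \zeta G]$, and

$$\chi(\zeta,Q_h)=\det\begin{bmatrix}\Xi^\top W_h\Xi&M_2^\top\\M_1&0\end{bmatrix}.$$

By (6), this matrix times the block column $(I;L;P)$ is a constant matrix times $\zeta I-F_L$. So $\det(\zeta I-F_L)$ divides $\chi$. In a basis of rank-one symmetric matrices, $\chi$ has degree at most one in each coordinate of $Q_h$. By Lemma 6, it suffices to show that $\chi(\zeta,\cdot)\not\equiv0$ for each $\zeta$.

Both $M_1$ and $M_2$ have full row rank by controllability. Hence $\chi\ne0$ exactly when $\Xi^\top W_h\Xi$ pairs $\ker M_1$ with $\ker M_2$ nondegenerately.

For $\zeta\ne0$, observability shows that $\Xi$ maps nonzero vectors of either kernel to plant vectors. So $\Pi\Xi$ is injective on both kernels. Two subspaces of equal dimension are paired nondegenerately by some complex symmetric matrix: use the identity form on their intersection and pair bases of the two complements. A large multiple of this matrix gives $\chi\ne0$.

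For $\zeta=0$, the matrix $F$ is invertible by regularity. The kernels are $\{(-F^{-1}Gu,u)\}$ and $\{(0,u)\}$. At $Q_h=0$ the pairing is $\operatorname{diag}(R_{hj})_{j\in S}$, which is invertible. ∎

**One-way structure.** Here $r_h=T_h=U$, and statement 1 follows from (7).

The uncontrollable eigenvalues of (5) are stable, hence simple and nonzero by regularity. By Lemma 7, for almost all $Q_h$ all eigenvalues of $\bar F$ are simple and nonzero, and the controllable ones are not poles of any member's $K_l(\lambda)$. The pairs $(\zeta,\bar Zv)$, with $v$ an eigenvector for $\zeta$, then form the family in statement 2.

By (7), $[T_h^\sim W_hT_l]_+=0$. For statement 3 we must therefore show that $T_h^\sim W_hT_l\not\equiv0$. Its coefficients are real-analytic in $Q_h\succ0$, because the stabilizing Riccati solution is. So it suffices to rule out that it vanishes for all $Q_h$.

Suppose it does, and differentiate at a weight as above in a direction $\delta Q$. We have

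$$\delta T_j=T_h\,\delta L\,\lambda(I-\lambda\bar F)^{-1}G_j.$$

Hence $(\delta T_h)^\sim W_hT_l=0$, and $T_h^\sim W_h\,\delta T_l$ is stable. It follows that $(\Pi T_h)^\sim\delta Q\,\Pi T_l$ is stable for every $\delta Q$.

Since $B_h\ne0$, there is a controllable eigenvalue $\zeta$. At $\zeta$, $T_h^\sim$ has a simple pole with residue $g\omega^\top$, where $g\ne0$ and $(\zeta,\omega)$ is a mode. Thus $(\Pi\omega)^\top\delta Q\,\Pi T_l(\zeta)=0$ for all $\delta Q$, and (G) gives $T_l(\zeta)=0$. But applying $(x,u)\mapsto u^l-K_l(\zeta)C_lx$ to $T_l(\zeta)$ gives the identity. This is a contradiction.

**Grouped structure.** Put $m=m_h$. Let $(\zeta_j,\omega_j)$ be the modes given by the eigenvectors of $\bar F$. They form a simple family by regularity. Condition (C4) becomes $\omega_j^\top W_hr_h(\zeta_j)=0$.

*Step 1: reduction to $m+1$ inputs.* Let $U$ be given by (7) for $S=\{h,d\}$ and $W=W_h$, using the controllable part. Put $H=U^\sim W_hU$. Only $h$ and $d$ have nonzero offsets along $U$, so $U$ and $[T_h,T_d]$ have the same span.

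For almost all $Q_h$, Lemma 7 shows that the eigenvalues of $F_L$ are simple, nonzero and different from the $\zeta_j$. The $T_i$ do not depend on $Q_h$, so (G) also gives $T_h^\sim W_hT_l\not\equiv0$, and hence $U^\sim W_hT_l\not\equiv0$, for every member $l$.

Choose $\alpha\in(0,1)$, different from the $\zeta_j$ and from the poles of $U^\sim$, at which all the $U^\sim W_hT_l$ are nonzero. Choose a real matrix $Y$ with $m+1$ columns and $Y^\top HY=I$, whose range is spanned by $\mathbb R^m\times\{0\}$ and one generic vector. Then $X_l=Y^\top U^\sim W_hT_l$ satisfies $X_l(\alpha)\ne0$.

*Step 2: interpolation.* Let $\eta_0\ne0$ be a real vector with $Y\eta_0^\perp=\mathbb R^m\times\{0\}$. Put $\eta_j=Y^\top U(\zeta_j)^\top W_h\omega_j$, and replace it by $\eta_0$ if it vanishes. Choose a real $c$ with $c^\top\eta_j\ne0$ for all $j\ge0$, such that $\mathbb Rc$ contains the range of no $X_l(\alpha)$. Then choose a real $\nu\perp c$ with $\nu^\top X_l(\alpha)\ne0$ for all $l$.

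Call $0$, the $\zeta_j$ and $\alpha$ the nodes, and let $q$ be their number. Let $\pi$ be the monic polynomial of degree $q$ that vanishes at them. Let $g_0$ be the real polynomial vector of degree less than $q$ with values $\eta_0$, $\eta_j$ and $\nu+c$ there. Writing $\hat g(\lambda)=\lambda^qg(1/\lambda)$, set

$$g=g_0+\tau\pi c,\qquad \sigma=g^\top\hat g.$$

As $\tau\to\infty$, $\sigma/\tau^2\to|c|^2\pi\hat\pi$. So for large $\tau$, $\sigma$ has exactly $q$ zeros $\alpha_1,\dots,\alpha_q$ in the closed unit disc. They are simple and tend to the nodes. At a node,

$$\sigma=g_0^\top\hat g_0+\tau\hat\pi\,c^\top g_0\ne0$$

for large $\tau$. Hence the $\alpha_i$ eventually avoid $0$, the $\zeta_j$ and the eigenvalues of $F_L$.

Let $\alpha_1$ be the zero tending to $\alpha$. We have $g(\alpha_1)\in g_0(\alpha_1)+\mathbb Cc$, $g(\alpha_1)^\top\hat g(\alpha_1)=0$, and $\hat g(\alpha_1)/\tau\to\hat\pi(\alpha)c$. Therefore $g(\alpha_1)\to\nu$. Fix $\tau$ so large that also

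$$\hat g(\alpha_1)\,g(\alpha_1)^\top X_l(\alpha_1)\ne0\quad\text{for all }l. \tag{18}$$

*Step 3: inner completion.* On the unit circle, $\lambda^{-q}\sigma=|g|^2$. Hence a real multiple $\varphi$ of $\hat g/\prod_i(1-\alpha_i\lambda)$ is an inner column. It has a minimal realization $(A_\varphi,b_\varphi,C_\varphi,d_\varphi)$ whose system matrix has orthonormal columns [22]. The eigenvalues of $A_\varphi$ are simple and lie among the $\alpha_i$.

Complete the system matrix to an orthogonal matrix by $m$ columns $(B_\Theta;D_\Theta)$. They define a transfer matrix $\Theta$ such that $[\varphi,\Theta]$ is square and inner. Thus

$$g^\top\Theta=0,\qquad \Theta\Theta^\sim=I-\hat g\,g^\top/\sigma. \tag{19}$$

The matrix $\Theta$ is zero-free. Suppose $\Theta(\lambda)e=0$ with $|\lambda|\le1$, and put $s=(I-\lambda A_\varphi)^{-1}B_\Theta e$. The orthogonal matrix maps $(\lambda s,0,e)$ to $(s,0)$. Applying its transpose gives $A_\varphi^\top s=\lambda s$, $b_\varphi^\top s=0$ and $e=B_\Theta^\top s$. Controllability forces $s=0$, so $e=0$.

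*Step 4: the response.* The range of $\Theta(0)$ is $\eta_0^\perp$, so $Y\Theta(0)=(Y_0;0)$ with $Y_0$ invertible. Put

$$r_h=UY\Theta Y_0^{-1}.$$

Then (C1) and (C2) hold, and $r_h^\sim W_hr_h$ is constant. Condition (C4) follows from $g(\zeta_j)^\top\Theta(\zeta_j)=0$.

The cascade realization of $r_h$ has simple nonzero eigenvalues, different from the $\zeta_j$. So $r_{h,t+1}$ is a sum of distinct exponentials with coefficients of rank at most one, and each term satisfies the plant equation. Adding the resulting modes to the $(\zeta_j,\omega_j)$ gives statement 2.

By (18) and (19), $\Theta\Theta^\sim X_l$ has a pole at $\alpha_1$. Since $\Theta$ is stable, so does $r_h^\sim W_hT_l=Y_0^{-\top}\Theta^\sim X_l$. This proves (14). ∎

### C. Proof of Lemma 5

*Step 1: responses that the head accepts.* By (F1), the span of $[T_l,r_h]$ has a zero-free basis $[T,r_h]$. After constant column operations, $T(0)=E_l$. Then $T_l=Tp+r_hf$ with $p,f$ stable and $f(0)=0$. Put

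$$\Phi=-H_h^{-1}r_h^\sim W_hT.$$

Since $r_h^\sim W_hT_l=H_h(f-\Phi p)$, condition (14) implies that $\Phi_{-k}\ne0$ for some $k\ge0$.

For a polynomial $p$, define $\Lambda p=Tp+r_h[\Phi p]_+$. Let $V$ be a zero-free basis of the span of $T+r_h\Phi$. It has $m_l$ columns, and

$$[r_h^\sim W_h\Lambda p]_+=0,\qquad r_h^\sim W_hV=0. \tag{20}$$

*Step 2: interpolation.* Let $(\zeta,\omega)\in\mathcal N_h$. As $p$ ranges over complex polynomial vectors of degree at most $k+1$, the values $(\Lambda p)(\zeta)$ span a space of dimension greater than $m_l$. Indeed, constant vectors give $m_l$ values that are independent modulo the range of $r_h(\zeta)$. Moreover, the identity

$$[(\lambda-\zeta)X]_+=(\lambda-\zeta)[X]_++\lambda X_0$$

shows that $p=(\lambda-\zeta)\lambda^kc$ gives the value $\zeta r_h(\zeta)\Phi_{-k}c$, which is nonzero for some $c$.

The columns of the real matrix polynomials of degree at most $k+1$ with $p(0)=I$ span all these polynomial vectors. So for a generic such $p$, the matrix $r'=\Lambda p$ has the following property at every mode: $r'(\zeta)$ is injective, and its range differs from that of $V(\zeta)$. Choose vectors $\nu_\zeta$, compatibly with conjugation, such that $V(\zeta)\nu_\zeta$ is outside the range of $r'(\zeta)$.

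Nothing so far depends on $Q_l$. By (G), for almost all $Q_l$ all the numbers $\kappa_\zeta=\omega^\top W_lV(\zeta)\nu_\zeta$ are nonzero. Take a real matrix polynomial $q$ with

$$q(0)=0,\qquad q(\zeta)=-\kappa_\zeta^{-1}\nu_\zeta\,\omega^\top W_lr'(\zeta),$$

and put $r''=r'+Vq$. Then $r''(0)=E_l$, and $r''$ satisfies (15). Each $r''(\zeta)$ is injective, because $r''(\zeta)e=0$ makes $r'(\zeta)e$ a multiple of $V(\zeta)\nu_\zeta$.

*Step 3: making the response all-pass.* This step is a variant of the all-pass extension of Glover [24]. By (F2), we may renormalize $V$ so that $V^\sim W_lV=I$. For a large constant $\mu$, (F2) gives square zero-free $N_1,N_2$ with

$$N_1^\sim N_1=\mu I-r''^\sim W_lr'',\qquad Y=V^\sim W_lr''N_1^{-1},\qquad N_2^\sim N_2=I+YY^\sim.$$

Let $b$ be a real finite Blaschke product that vanishes at $0$ and at every $\zeta$ of the family, and makes $bY^\sim$ stable. On the unit circle, $\|bY^\sim N_2^{-1}\|<1$. By the maximum principle the same holds in the disc. Hence

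$$X=b\,(N_2+bY^\sim)^{-1}$$

is stable. It satisfies $N_2X=b(I-Y^\sim X)$. Multiplying each side on the left by its adjoint and cancelling $X^\sim YY^\sim X$ gives

$$X^\sim X+X^\sim Y+Y^\sim X=I.$$

Therefore $r=r''+VXN_1$ satisfies

$$r^\sim W_lr=r''^\sim W_lr''+N_1^\sim N_1=\mu I.$$

It agrees with $r''$ at $0$ and at every $\zeta$. By (20), it still satisfies (15).

*Step 4: removing zeros.* By (F1), $r=V'\Omega$ with $V'$ zero-free and $\Omega$ square and stable. The matrix $\Omega$ is invertible wherever $r$ is injective. This includes the unit circle, $0$ and every $\zeta$. Applying (F2) to $\Omega\Omega^\sim$ gives $\Omega=\Omega_o\Theta$, with $\Omega_o$ square and zero-free and $\Theta$ square and inner. Put

$$r_l=r\,\Theta^{-1}\Theta(0)=V'\Omega_o\Theta(0).$$

This matrix is zero-free, lies in the span of $[T_l,r_h]$, and has $r_l(0)=E_l$. Also, $r_l^\sim W_lr_l=\mu\,\Theta(0)^\top\Theta(0)$ is constant. The first condition in (15) is preserved because $\Theta^{-1}=\Theta^\sim$ has no positive powers of $\lambda$. The second is preserved because each $\Theta(\zeta)$ is invertible. ∎
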